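# One Deployment per Step: Online Exploration with Linear Action Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployment is a round of data collection during which the learner cannot revise its policies. In linear MDPs, sample-efficient learning needs a number of deployments that depends only on the horizon. Under the weaker assumption that every action-value function is linear in $d$ features, known online algorithms redeploy a number of times that grows with $d$, and lower bounds in neighbouring models have suggested that some growth is unavoidable. We show that it is not. With discount factor $\gamma$, an $\varepsilon$-optimal policy can be learnt from polynomially many episodes in $\lceil\log(4/\varepsilon)/(1-\gamma)\rceil$ deployments, without a simulator or a coverage assumption. The same algorithm also succeeds in $\widetilde O(d)$ deployments, and the smaller of the two bounds is optimal up to logarithms. For finite horizon $T$, we show that $T$ deployments suffice. More precisely, once the budget $n$ of episodes exceeds a fixed polynomial, the optimal number is $\Theta(1+T\log d/\log n)$. The results are statistical: the algorithm is not computationally efficient.

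## 1 Introduction

Reinforcement learning theory usually lets the learner change its behaviour after every episode. In clinical or industrial systems, each change must be reviewed before release, whereas running an approved policy many times is comparatively cheap. The number of *deployments* then matters as much as the number of episodes (Matsushima et al., 2021).

For linear MDPs with horizon $T$, this cost is well understood. Huang et al. (2022) showed that $\widetilde\Omega(T)$ deployments are needed for polynomial sample complexity. They also showed that $T$ deployments of mixtures of policies suffice under a reachability condition. Qiao and Wang (2023) improved the sample complexity, and Zhang et al. (2025) removed the condition.

Much less is known when one assumes only that the action values of all policies are linear. This assumption is natural for approximate policy iteration with a simulator (Lattimore et al., 2020). Without a simulator, Weisz et al. (2023) proved polynomial sample complexity for finite horizons, and Mhammedi (2025) gave an oracle-efficient algorithm. In both, the number of rounds of data collection grows polynomially with the dimension. One batch of trajectories suffices if it is assumed to cover every policy (Tkachuk et al., 2024; Zheng, 2026), but obtaining such coverage is the exploration problem itself.

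The closest work is that of Johnson et al. (2024). Building on Zanette (2021), they prove that $\Omega(\log\log d)$ batches are necessary in discounted MDPs with linear action values. They take this as evidence that the number of deployments must grow with the dimension, in contrast to linear MDPs. Their bound for finding a good policy, however, concerns batches of isolated transitions. Their bound for batches of trajectories concerns the evaluation of a hidden target policy. This leaves open the following question: *how many deployments are needed to find a good policy when all action values are linear?*

We answer it up to logarithmic factors for discounted problems, and up to constant factors for finite horizons. The dependence on the dimension can be removed entirely.

The proof relies on an insight of Weisz et al. (2023): all non-linearity is confined to states at which the action does not matter. Lemma 2.4 is a discounted analogue of their structural result. We also borrow the following tools:

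- barycentric spanners (Awerbuch and Kleinberg, 2008), and their use as policy covers (Mhammedi et al., 2023);
- the truncation of poorly covered states (Zhang et al., 2025);
- balance equations for occupancy measures (Uehara et al., 2020);
- regression on centred features (Krishnamurthy et al., 2018).

The new step is to explore without ever identifying the states that matter. We construct predictions which may be wrong, but which are all accurate on one common, unknown subspace. A spanner of these predictions remains a spanner on that subspace.

We next fix the setting. Section 2 states the bounds and the structural lemma. Section 3 gives the algorithm and its analysis, and Section 4 applies them to finite horizons.

### 1.1 Setting

Consider an MDP with measurable state space $\mathcal S$, finite action set $\mathcal A$, kernel $P$, initial law $\rho$, random rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Our bounds hold however large $\mathcal S$ and $\mathcal A$ are. All functions are measurable. Unless stated otherwise, policies are stationary and may be randomised.

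For a policy $\pi$, define its action values, normalised return and occupancy measure by
$$
Q^\pi(s,a)=\mathbb E^\pi_{s,a}\sum_{t\ge0}\gamma^tr_t,\qquad J(\pi)=\frac1H\,\mathbb E^\pi\sum_{t\ge0}\gamma^tr_t,\qquad \mu^\pi(f)=\frac1H\,\mathbb E^\pi\sum_{t\ge0}\gamma^tf(s_t).
$$
A policy is $\varepsilon$-optimal if its return is within $\varepsilon$ of the optimum $J^\star$.

**Assumption 1.1.** There is a known bounded map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that every policy $\pi$ satisfies $Q^\pi=\langle\phi,\theta^\pi\rangle$ for some $\theta^\pi\in\mathbb R^d$.

We may assume that the features span $\mathbb R^d$. By John's theorem, every symmetric convex body has a linear image lying between the Euclidean balls of radii $1$ and $\sqrt d$. We may therefore choose coordinates in which
$$
\|\langle\phi,w\rangle\|_\infty\le\|w\|_2\le\sqrt d\,\|\langle\phi,w\rangle\|_\infty\qquad\text{for all }w.\tag{1}
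$$

Every compact set spanning a $p$-dimensional space has a *barycentric spanner* (Awerbuch and Kleinberg, 2008). This consists of $p$ of its elements, in terms of which every element can be written with coefficients in $[-1,1]$.

At each state $s$, choose a spanner of $\{(1,\phi(s,a)):a\in\mathcal A\}$, breaking ties in a fixed order. The *baseline policy* $b$ plays uniformly on the corresponding actions. Let $\kappa\le d+1$ be the largest size of these spanners.

Write $(\pi q)(s)=\sum_a\pi(a|s)q(s,a)$, and define
$$
\psi(s,a)=\phi(s,a)-(b\phi)(s),\qquad \psi^\pi=\pi\psi,\qquad \Sigma(s)=\sum_ab(a|s)\,\psi(s,a)\psi(s,a)^\top .
$$
Then $\operatorname{tr}\Sigma(s)\le1$. For every $q$ affine in $\phi$, the spanner property gives the first inequality below, and Jensen's inequality then gives the second:
$$
|q(s,a)|\le\kappa\,(b|q|)(s),\qquad \psi(s,a)\psi(s,a)^\top\preceq\kappa^2\Sigma(s).\tag{2}
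$$

For bounded $f:\mathcal S\to\mathbb R$, let $R_\pi f(s,a)=\mathbb E^\pi_{s,a}\sum_{t\ge1}\gamma^tf(s_t)$. This is the unique bounded solution of $q=\gamma P(f+\pi q)$, and $\mu^\pi(f)=\rho(f+\pi R_\pi f)/H$. Hence, for any policies $\pi$ and $\nu$,
$$
h=f+(\pi-\nu)R_\pi f\quad\Longrightarrow\quad R_\nu h=R_\pi f,\qquad \mu^\nu(h)=\mu^\pi(f).\tag{3}
$$
We also use the performance difference identities (Kakade and Langford, 2002):
$$
Q^\pi-Q^\nu=R_\pi\big[(\pi-\nu)Q^\nu\big],\qquad J(\pi)-J(\nu)=\mu^\pi\big((\pi-\nu)Q^\nu\big).\tag{4}
$$

## 2 Minimax deployment complexity

### 2.1 Learning in deployments

In one deployment, the learner commits to a finite list of episodes. For each, it specifies a length and a behaviour rule, which may depend on the history of that episode only. The episodes start independently from $\rho$, and their trajectories are revealed together. After $K$ deployments, the learner outputs a policy.

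Allowing several policies in a deployment is standard. With a single deterministic policy per deployment, dependence on $d$ is unavoidable even in linear MDPs (Huang et al., 2022).

Let $K^\star$ be the least $K\ge1$ for which some learner, using at most $n$ episodes in total, is $\varepsilon$-optimal with probability at least $1/2$ on every instance.

### 2.2 Minimax bounds

The lower bound is the combination-lock argument of Huang et al. (2022), adapted to discounting. We include it to show what must be matched, and prove it in Appendix B.1.

**Proposition 2.1.** Let $T\ge1$ and $A\ge2$ be integers with $d\ge TA+1$ and $\varepsilon\le\gamma^T/2$. Then
$$
n+1\ \ge\ \tfrac14A^{\lfloor T/(K^\star+1)\rfloor}.
$$

Our main result shows that, up to logarithms, this is the only obstruction.

**Theorem 2.2.** Let $\varepsilon,\delta\in(0,1)$, and let $C_0$ be a sufficiently large universal constant. Suppose that the positive integers $K,k$ satisfy one of the following:

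**(a)** $Kk\ge H\log(4/\varepsilon)$;

**(b)** $k=1$ and $K=\big\lceil C_0\,d\log\frac{2dH}{\varepsilon\delta}\big/\log(d+1)\big\rceil$.

Under Assumption 1.1, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $K$ deployments and
$$
O\!\left(\kappa^{3k-1}\,\frac{d^7K^5H^9}{\varepsilon^3}\,\log\frac{2dHK}{\varepsilon\delta}\right)
$$
episodes, each of expected length at most $2H$.

Taking $k=1$ in (a) gives polynomial sample complexity with a number of deployments independent of $d$.

**Corollary 2.3.** There is a universal $C$ such that the following holds. Let $d\ge3$, $\gamma\ge1/2$, $\varepsilon\le1/4$ and $n\ge(dH/\varepsilon)^C$, and put $T_\varepsilon=H\log(1/\varepsilon)$. Then, up to universal constants,
$$
\frac{\min\{d,T_\varepsilon\}}{\log n}\ \lesssim\ K^\star\ \lesssim\ \min\{d\log(dH/\varepsilon),\ T_\varepsilon\}.
$$
If also $T_\varepsilon\le\sqrt d$, then $K^\star=\Theta(1+T_\varepsilon\log d/\log n)$.

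*Proof.* Apply Proposition 2.1 with
$$
T=\min\left\{\left\lfloor\frac{\log(1/(2\varepsilon))}{\log(1/\gamma)}\right\rfloor,\left\lfloor\frac{d-1}2\right\rfloor\right\}\asymp\min\{T_\varepsilon,d\},\qquad A=\left\lfloor\frac{d-1}T\right\rfloor .
$$
This gives $K^\star\gtrsim T\log A/\log n$. When $T_\varepsilon\le\sqrt d$, we have $\log A\asymp\log d$.

For the upper bounds, use Theorem 2.2(b), and Theorem 2.2(a) with $k=\lfloor\log n/(6\log(d+1))\rfloor$. In the latter case, $\kappa^{3k-1}$ and the rest of the sample bound are each at most $\sqrt n$. ∎

### 2.3 Separating live and idle states

Let $\Theta=\operatorname{span}\{\theta^\pi:\pi\text{ a policy}\}$. Call a state $s$ *live* if $Q^\pi(s,\cdot)$ is non-constant for some $\pi$, and *idle* otherwise. Let $Z$ be the set of live states. Call a bounded function on $\mathcal S$ *live* if it vanishes outside $Z$. For example, $\langle u,\psi^\pi\rangle$ is live whenever $u\in\Theta$. The learner knows neither $\Theta$ nor $Z$.

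**Lemma 2.4.** For every live function $f$ and every policy $\pi$, there is $w\in\Theta$ with $R_\pi f=\langle\phi,w\rangle$.

The proof, in Appendix B.2, differentiates action values with respect to the policy and then uses finite dimensionality to reach all of $Z$.

For live $f$, write $R_bf=\langle\phi,w(f)\rangle$. Associate with each policy its *moment vector*
$$
m^\pi=\mu^\pi(\psi^\pi)\in\mathbb R^d .
$$
Identities (3) and (4) give
$$
\mu^\pi(f)=\mu^b(f)+\langle m^\pi,w(f)\rangle,\qquad J(\pi)=J(b)+\langle m^\pi,\theta^b\rangle.\tag{5}
$$
Thus the projection of $m^\pi$ onto $\Theta$ determines both the return of $\pi$ and its occupancy of the live states.

## 3 Planned deployments

To see why methods for linear MDPs do not apply, add to any instance a closed region that pays no reward and receives half of the initial mass. Give it arbitrary dynamics, and arbitrary features in new coordinates. Assumption 1.1 still holds, yet linear regression may be useless in that region. We therefore cannot expect to predict all of $m^\pi$. By (5), it is enough to predict its projection onto $\Theta$.

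**Candidate policies.** Let $\alpha=\varepsilon/16$. Let $G$ be an $\alpha$-net of the Euclidean ball of radius $H\sqrt d$, with $0\in G$ and $|G|\le(3H\sqrt d/\alpha)^d$. For $\theta\in G$, let $a_\theta(s)$ maximise $\langle\theta,\phi(s,\cdot)\rangle$, and put
$$
X_\theta=\{s:\langle\theta,\psi(s,a_\theta(s))\rangle>2\alpha\}.
$$
For $U\subseteq\mathcal S$, the policy $\pi_{\theta,U}$ plays $a_\theta$ on $X_\theta\cap U$ and follows $b$ elsewhere.

**Parameters.** Set
$$
\eta=\frac{\varepsilon}{4KH\kappa^{k-1}},\qquad W^2=\frac{4d(d+1)K\kappa^2}{\eta},\qquad \zeta=\frac{\eta}{8(d+2)H^2},
$$
$$
\iota=\log\frac{7\cdot25^dK|G|}{\delta},\qquad N=\left\lceil\iota\left(\frac{13(d+1)HW}{\zeta}\right)^2\right\rceil,\qquad\lambda=\frac{16\iota}N\le1 .
$$
A *geometric time* equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. All random draws below are independent.

> **Algorithm 1: Spanning consistent moments**
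>
> Set $B_0=(b)$. For $j=1,\dots,K$:
>
> 1. **Deploy** $2N$ episodes.
>    - In each of the first $N$, follow $b$ and record the state $x_i$ at a geometric time.
>    - In each of the others, draw a list uniformly from $B_0,\dots,B_{j-1}$, a policy uniformly from that list, and geometric times $t,t'$. Follow the policy before time $t$, and $b$ from time $t$ on. Record the state, action and reward $(s_i,a_i,r_i)$ at time $t$, and the state and reward $(s_i',r_i')$ at time $t+1+t'$.
>
> 2. **Estimate**, from this deployment only:
> $$\Lambda_j=\lambda I+\frac1N\sum_i\Sigma(s_i),\qquad U_j=\Big\{s:\max_a\|\psi(s,a)\|_{\Lambda_j^{-1}}\le W\Big\},$$
> $$\hat\mu_j(f)=\frac1N\sum_if(x_i),\qquad\hat w_j(f)=\frac{\gamma H}N\Lambda_j^{-1}\sum_i\psi(s_i,a_i)f(s_i'),$$
> $$\hat\theta_j=\frac1N\Lambda_j^{-1}\sum_i\psi(s_i,a_i)(r_i+\gamma Hr_i').$$
>
> 3. **Test.** Let $\mathcal C_j$ consist of the pairs $(\pi,m)$ such that $\pi=\pi_{\theta,U_j}$ for some $\theta\in G$, $\|m\|_{\Lambda_j^{-1}}\le W$, and, for every $v\in\mathbb R^d$ and $f=\langle v,\psi^\pi\rangle$,
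> $$\big|\hat\mu_j(f)+\langle m,\hat w_j(f)\rangle-\langle m,v\rangle\big|\le\zeta\|f\|_\infty.\tag{6}$$
>
> 4. **Span.** Choose a barycentric spanner of $\{(1,m):(\pi,m)\in\mathcal C_j\}$. Let $B_j$ list one corresponding policy for each of its at most $d+1$ elements.
>
> **Output** the policy $\hat\pi$ of a pair maximising $\langle m,\hat\theta_j\rangle$ over all $j$ and all $(\pi,m)\in\mathcal C_j$.

The set in step 4 is a finite union of compact sets. It is non-empty because $(b,0)\in\mathcal C_j$. Test (6) asks $m$ to satisfy an empirical version of (5), as though every function $\langle v,\psi^\pi\rangle$ were live.

Let $\beta_i$ be the average of $\mu^\pi$ over $\pi\in B_i$, and put $M_j=\lambda I+\sum_{i<j}\beta_i(\Sigma)$. All the probability in the analysis is contained in the next lemma, proved in Appendix B.3.

**Lemma 3.1.** With probability at least $1-\delta$, the following hold for every $j\le K$.

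1. $\Lambda_j\succeq M_j/(2K)$.
2. $W\|\hat\theta_j-\theta^b\|_{\Lambda_j}\le\zeta$.
3. For every $\pi=\pi_{\theta,U_j}$ with $\theta\in G$, every *live* $f$ of the form $\langle v,\psi^\pi\rangle$, and every $m$ with $\|m\|_{\Lambda_j^{-1}}\le W$,
$$
\big|\hat\mu_j(f)+\langle m,\hat w_j(f)\rangle-\mu^b(f)-\langle m,w(f)\rangle\big|\le\zeta\|f\|_\infty.\tag{7}
$$

We work on this event for the rest of the section.

**A reference policy.** Write $Q^\star=\langle\phi,\theta^\star\rangle$. By (1), there is $\bar\theta\in G$ within distance $\alpha$ of $\theta^\star$. With $U_0=\emptyset$, set
$$
X=X_{\bar\theta},\qquad\bar\pi=\pi_{\bar\theta,\mathcal S},\qquad\bar\pi_j=\pi_{\bar\theta,U_j}.
$$
Since $\|\psi\|_2\le2$, we have $\langle\theta^\star,\psi(s,a_{\bar\theta}(s))\rangle>0$ on $X$. Hence $X\subseteq Z$. Moreover, $\max_aQ^\star(s,a)-(\bar\pi Q^\star)(s)$ is at most $2\alpha$ on $X$ and at most $4\alpha$ elsewhere. By (4),
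$$
J^\star-J(\bar\pi)\le\varepsilon/4.\tag{8}
$$

The next lemma says that the test accepts each $\bar\pi_j$, and that everything it accepts is accurate on $\Theta$.

**Lemma 3.2.** For $1\le j\le K$:

1. $(\bar\pi_j,m^{\bar\pi_j})\in\mathcal C_j$.
2. If $(\pi,m)\in\mathcal C_j$, $u\in\Theta$ and $0\le\langle\phi,u\rangle\le H$, then $|\langle m-m^\pi,u\rangle|\le4H^2\zeta$.

*Proof.* For the first claim, let $\pi=\bar\pi_j$. The function $\psi^\pi$ vanishes outside $X\cap U_j$. Consequently $\|m^\pi\|_{\Lambda_j^{-1}}\le W$, and $f=\langle v,\psi^\pi\rangle$ is live for every $v\in\mathbb R^d$. By (5),
$$
\mu^b(f)+\langle m^\pi,w(f)\rangle=\mu^\pi(f)=\langle m^\pi,v\rangle .
$$
Thus (7) implies (6).

For the second claim, $f=\langle u,\psi^\pi\rangle$ is live and $\|f\|_\infty\le H$. By Lemma 2.4, $R_\pi f=\langle\phi,w\rangle$ for some $w\in\Theta$. Put
$$
h=f+(\pi-b)R_\pi f=\langle u+w,\psi^\pi\rangle .
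$$
This function is live, and $\|h\|_\infty\le(1+2\gamma H)\|f\|_\infty\le2H^2$. Identity (3) gives $w(h)=w$ and $\mu^b(h)=\mu^\pi(f)=\langle m^\pi,u\rangle$.

Now consider the number $\hat\mu_j(h)+\langle m,\hat w_j(h)\rangle$. By (7), it is within $2H^2\zeta$ of $\langle m^\pi,u\rangle+\langle m,w\rangle$. By (6), it is within $2H^2\zeta$ of $\langle m,u\rangle+\langle m,w\rangle$. Subtracting proves the claim. ∎

The learner cannot tell which accepted pair belongs to $\bar\pi_j$. It covers that policy nonetheless.

**Proposition 3.3.** For $0\le i\le K$ and every measurable $Y\subseteq Z$,
$$
\mu^{\bar\pi_i}(Y)\le(d+1)\beta_i(Y)+\eta/2 .
$$

*Proof.* For $i=0$, we have $\bar\pi_0=b$ and $\beta_0=\mu^b$. For $i\ge1$, let
$$
\ell(m)=\mu^b(Y)+\langle m,w(\mathbf 1_Y)\rangle .
$$
By (5) and Lemma 3.2, $|\ell(m)-\mu^\pi(Y)|\le4H^2\zeta$ for every $(\pi,m)\in\mathcal C_i$.

The function $\ell$ is linear in $(1,m)$. Expanding $(1,m^{\bar\pi_i})$ in the spanner, with coefficients in $[-1,1]$, gives
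$$
\mu^{\bar\pi_i}(Y)\le\sum_{\pi\in B_i}\mu^\pi(Y)+4(d+2)H^2\zeta\le(d+1)\beta_i(Y)+\eta/2.\qquad∎
$$

The proposition holds for all $Y$ simultaneously, so we may apply it to sets determined by later deployments.

It remains to turn coverage into progress. Let $\tau_j$ be the first time at which the state lies in $X\setminus U_j$. Put $e_j=\mathbb E^{\bar\pi}[\gamma^{\tau_j}]$, with $\gamma^\infty=0$. The expectation is over a fresh trajectory, with the sets $U_j$ held fixed.

**Lemma 3.4.**

1. $e_K\le\varepsilon/4+\mathbb E^{\bar\pi}\big[\gamma^{\tau_K}\mathbf 1\{\tau_K\ge Kk\}\big]$.
2. If $K\log(d+1)\ge d\log(1+(K+1)N)$, then $e_j\le\varepsilon/4$ for some $1\le j\le K$.

We defer the proof to Appendix B.4. For the first part, each deployment lets us follow $\bar\pi$ for $k$ more steps. For the second, each unsuccessful deployment multiplies $\det M_j$ by more than $d+1$.

*Proof of Theorem 2.2.* By (5) and Lemmas 3.1 and 3.2, every $(\pi,m)\in\mathcal C_j$ satisfies
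$$
\big|\langle m,\hat\theta_j\rangle-(J(\pi)-J(b))\big|\le5H^2\zeta .
$$
Each $\bar\pi_j$ is accepted, so $J(\hat\pi)\ge J(\bar\pi_j)-10H^2\zeta\ge J(\bar\pi_j)-\varepsilon/4$.

The policies $\bar\pi$ and $\bar\pi_j$ agree before time $\tau_j$, so $J(\bar\pi)-J(\bar\pi_j)\le e_j$. Together with (8), this gives
$$
J^\star-J(\hat\pi)\le\varepsilon/2+\min_{1\le j\le K}e_j.\tag{9}
$$

In case (a), $\gamma^{Kk}\le\varepsilon/4$, so the first part of Lemma 3.4 gives $e_K\le\varepsilon/2$. In case (b),
$$
\log(1+(K+1)N)=O\Big(\log K+\log\frac{2dH}{\varepsilon\delta}\Big),
$$
so the second part applies when $C_0$ is large enough.

The number of episodes is $2KN$, which has the stated order. Finally, $\mathbb E[t+t'+2]=2H$ bounds their expected length. ∎

## 4 Application to finite horizons

We turn to the episodic setting of Huang et al. (2022) and Weisz et al. (2023). An episode has steps $h=0,\dots,T-1$, and a policy is judged by its expected total reward. We assume known bounded features $\phi_h$ in $\mathbb R^d$, with $Q^\pi_h=\langle\phi_h,\theta^\pi_h\rangle$ for every Markov policy and every step. Define $K^\star$ as before.

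**Theorem 4.1.** For every $k\ge1$, an $\varepsilon$-optimal policy can be learnt with probability at least $1-\delta$ in $\lceil T/k\rceil$ deployments, using
$$
(d+1)^{3k}\operatorname{poly}\big(d,T,1/\varepsilon,\log(1/\delta)\big)
$$
episodes. In particular, $T$ deployments suffice for polynomial sample complexity.

Moreover, there is a universal $C$ such that, for $d\ge2$, $\varepsilon\le1/2$ and $n\ge(dT/\varepsilon)^C$,
$$
K^\star=\Theta\!\left(1+\frac{T\log d}{\log n}\right).
$$

*Proof.* Include the step in the state, and append an absorbing state with zero reward and zero features. Place $\phi_h$ in the $h$-th block of $\mathbb R^{dT}$. Set $\gamma=T/(T+1)$, and multiply the reward at step $h$ by $\gamma^{T-h}$.

Stationary policies of this discounted MDP correspond to Markov policies of the original one. Their action values at step $h$ are $\gamma^{T-h}Q_h^\pi$, so Assumption 1.1 holds. Each state uses a single block of coordinates, so $\kappa\le d+1$. The normalised return is the original return multiplied by $\gamma^T/(T+1)\ge1/(3(T+1))$.

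Run Algorithm 1 with accuracy $\varepsilon/(3(T+1))$ and $K=\lceil T/k\rceil$. The absorbing state is idle, so $\tau_K$ is either smaller than $T\le Kk$ or infinite. The last term in the first part of Lemma 3.4 therefore vanishes, and (9) proves the first claim.

Choosing $k=\lfloor\log n/(6\log(d+1))\rfloor$ gives the upper bound on $K^\star$. The finite-horizon lock in Appendix B.1 gives $n+1\ge\frac14d^{\lfloor T/(K^\star+1)\rfloor}$, which is the matching lower bound. ∎

That lock is a linear MDP. In this range of budgets, therefore, weakening linear dynamics to linear action values changes the deployment complexity by at most a constant factor.

## 5 Conclusion

When all action values are linear, finding a good policy from trajectories does not require a number of deployments that grows with the dimension. With polynomially many episodes, the optimal number is $\widetilde\Theta(\min\{d,1/(1-\gamma)\})$ for discounted problems, and at most $T$ for horizon $T$. The dimension dependence established by Johnson et al. (2024) thus does not extend to this problem.

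We have not optimised the sample complexity. It scales as $\varepsilon^{-3}$, whereas Weisz et al. (2023) obtain $\varepsilon^{-2}$ with more deployments. Our analysis also assumes exact realisability, and the algorithm enumerates an exponentially large net. Whether these restrictions can be removed with the same number of deployments remains open.

# Appendix

Appendix A lists the main symbols. Appendix B proves the lower bound, the structural lemma, the concentration bounds and the progress lemma, in that order.

## A Notation

| Symbol | Meaning |
|---|---|
| $H$, $K$, $n$ | effective horizon; number of deployments; budget of episodes |
| $b$, $\kappa$ | baseline policy; largest size of its support |
| $\psi$, $\Sigma(s)$ | features centred under $b$; their covariance |
| $\mu^\pi$, $R_\pi$, $m^\pi$ | occupancy; discounted future sum; moment vector |
| $\Theta$, $Z$ | span of the value parameters; live states |
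| $w(f)$ | parameter of $R_bf$, for live $f$ |
| $U_j$, $\mathcal C_j$, $B_j$ | covered states; accepted pairs; spanner policies |
| $\beta_j$, $M_j$ | average occupancy of $B_j$; cumulative covariance |
| $\bar\pi$, $X$, $\bar\pi_j$ | reference policy; states where it leaves $b$; its restriction to $U_j$ |

## B Proofs

### B.1 Proof of Proposition 2.1

Take states $g_0,\dots,g_T$ and a sink, and start at $g_0$. Draw a code $c\in[A]^T$ uniformly. At $g_t$ with $t<T$, action $c_t$ leads to $g_{t+1}$ and every other action leads to the sink. Both $g_T$ and the sink are absorbing. The reward is $1$ at $g_T$ and $0$ elsewhere.

Use one indicator feature for each pair $(g_t,a)$ with $t<T$, and one for $g_T$. Every action-value function is then linear.

The return of a policy is $J^\star=\gamma^T$ times its probability of reaching $g_T$. Hence the output of a successful learner reaches $g_T$ with overall probability at least $1/4$.

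Suppose the learner uses $K$ deployments, and let $\ell=\lfloor T/(K+1)\rfloor$. We may assume $\ell\ge1$. Regard one run of the output as deployment $K+1$. Let $E$ be the event that, for some $i$, an episode of deployment $i$ reaches $g_{i\ell}$. Then $\mathbb P(E)\ge1/4$.

Modify the experiment by stopping each episode of deployment $i$ when it reaches $g_{i\ell}$. The two experiments agree until $E$ occurs, so $\mathbb P(E)$ is unchanged. In the modified experiment, the data preceding deployment $i$ are independent of $c_{(i-1)\ell},\dots,c_{i\ell-1}$. Each episode of that deployment therefore reaches $g_{i\ell}$ with conditional probability at most $A^{-\ell}$. A union bound gives
$$
1/4\le\mathbb P(E)\le(n+1)A^{-\ell}.\qquad∎
$$

For horizon $T$, pay the reward once, on the transition to $g_T$. The parameters may now depend on the step, so it suffices to give $(g_h,a)$ the $a$-th unit vector of $\mathbb R^A$ as its feature, and the sink the zero vector. The same proof applies with $A=d$ and $\varepsilon\le1/2$.

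### B.2 Proof of Lemma 2.4

Let $\mathcal V=\{\langle\phi,w\rangle:w\in\Theta\}$. This space is finite-dimensional, so it is closed under pointwise limits. For a policy $\nu$, let $Z_\nu$ be the set of states at which $Q^\nu$ depends on the action. All functions below are bounded.

**Step 1: if $f$ vanishes outside $Z_\nu$, then $R_\nu f\in\mathcal V$.**

Let $\sigma$ be a policy and $\chi:\mathcal S\to[0,1]$. For $t\in(0,1]$, consider the policy $\nu_t=\nu+t\chi(\sigma-\nu)$. By (4),
$$
R_{\nu_t}\big[\chi(\sigma-\nu)Q^\nu\big]=\frac{Q^{\nu_t}-Q^\nu}{t}\in\mathcal V .
$$
By (3), $\|R_{\nu_t}g-R_\nu g\|_\infty\le2tH^2\|g\|_\infty$ for every $g$. Letting $t\to0$ gives $R_\nu[\chi(\sigma-\nu)Q^\nu]\in\mathcal V$.

Apply this with $\sigma$ maximising $Q^\nu$, then with $\sigma$ minimising it, and subtract. We obtain $R_\nu[\chi\Delta]\in\mathcal V$, where $\Delta=\max_aQ^\nu-\min_aQ^\nu$ is positive exactly on $Z_\nu$.

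If $f\ge0$ vanishes outside $Z_\nu$, then $\min\{f,p\Delta\}$ has the form $p\chi\Delta$ and increases to $f$ as $p\to\infty$. Dominated convergence gives $R_\nu f\in\mathcal V$. The signed case follows by linearity.

Now fix $\pi$. Call a set $C$ *good* if $R_\pi f\in\mathcal V$ for every $f$ vanishing outside $C$. The empty set is good, and so is every finite union of good sets. We must show that $Z$ is good.

**Step 2: if $C$ is good and $\nu=\pi$ outside $C$, then $Z_\nu$ is good.**

If $g$ vanishes outside $C$, then so does $g+(\nu-\pi)R_\nu g$. By (3),
$$
R_\nu g=R_\pi\big[g+(\nu-\pi)R_\nu g\big]\in\mathcal V .
$$
If $f$ vanishes outside $Z_\nu$, then (3) also gives
$$
R_\pi f=R_\nu f+R_\nu\big[(\pi-\nu)R_\pi f\big].
$$
The first term lies in $\mathcal V$ by Step 1. The second lies in $\mathcal V$ because the function in brackets vanishes outside $C$.

**Step 3: exhausting the live states.**

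Set $C_0=\emptyset$. Given $C_i$, let
$$
\mathcal V_i=\operatorname{span}\{Q^\nu:\nu=\pi\text{ outside }C_i\},
$$
and let $C_{i+1}$ be the set of states at which some element of $\mathcal V_i$ depends on the action. Both sequences are increasing.

Choosing finitely many $Q^\nu$ that span $\mathcal V_i$ expresses $C_{i+1}$ as a finite union of sets $Z_\nu$. By Step 2 and induction, every $C_i$ is good. By finite dimensionality, $\mathcal V_i=\mathcal V_{i+1}$ for some $i$. Put $C=C_{i+1}$.

Given any policy $\sigma$, let $\nu$ equal $\sigma$ on $C$ and $\pi$ elsewhere. Then $Q^\nu\in\mathcal V_{i+1}=\mathcal V_i$, so $Q^\nu$ does not depend on the action outside $C$. It follows that $(\sigma-\nu)Q^\nu=0$ everywhere, and (4) gives $Q^\sigma=Q^\nu$.

Thus $Z_\sigma\subseteq C$ for every $\sigma$. Hence $Z\subseteq C$, and $Z$ is good. ∎

### B.3 Proof of Lemma 3.1

We use three standard facts.

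- **Hoeffding's inequality.** For independent real $Y_i$ with $|Y_i|\le c_i$, the deviation $|\sum_i(Y_i-\mathbb EY_i)|$ exceeds $(2\iota\sum_ic_i^2)^{1/2}$ with probability at most $2e^{-\iota}$.
- **Matrix Chernoff inequality** (Tropp, 2012). For $N$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $L$, their average fails to dominate $I/2$ with probability at most $de^{-N/(8L)}$.
- **Nets.** The unit sphere of a normed space of dimension at most $d$ has a $1/2$-net of size at most $5^d$. The norm of a linear functional is at most twice its largest absolute value on this net.

Fix $j$ and condition on the earlier deployments.

**Part 1.** The states $s_i$ are independent, with law $\bar\beta=\frac1j\sum_{l<j}\beta_l$. Let $M=\lambda I+\bar\beta(\Sigma)$, so that $M\succeq M_j/K$. The matrices $M^{-1/2}(\lambda I+\Sigma(s_i))M^{-1/2}$ have mean $I$ and norm at most $2/\lambda$. Therefore $\Lambda_j\succeq M/2\succeq M_j/(2K)$, except with probability $de^{-N\lambda/16}=de^{-\iota}$.

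For the other parts, condition also on $s_1,\dots,s_N$. This fixes $\Lambda_j$, $U_j$ and all the candidate policies. The tuples $(a_i,r_i,s_i',r_i')$ remain independent, with $a_i\sim b(\cdot|s_i)$. The states $x_i$ remain independent, with law $\mu^b$.

**Part 3.** Fix a candidate $\pi$. Let $F_\pi$ be the space of live functions of the form $\langle v,\psi^\pi\rangle$, equipped with the supremum norm. Its dimension is at most $d$. For $f\in F_\pi$, put
$$
y(f)=\frac{\gamma H}N\sum_i\psi(s_i,a_i)f(s_i').
$$
The choice of the geometric time $t'$ gives
$$
\mathbb E[\gamma Hf(s_i')\mid s_i,a_i]=R_bf(s_i,a_i)=\langle\phi(s_i,a_i),w(f)\rangle .
$$
Since $b\psi=0$, we have $\mathbb Ey(f)=(\Lambda_j-\lambda I)w(f)$. Consequently
$$
\|\hat w_j(f)-w(f)\|_{\Lambda_j}\le\|y(f)-\mathbb Ey(f)\|_{\Lambda_j^{-1}}+\sqrt\lambda\,\|w(f)\|_2.\tag{10}
$$
By (1), the last term is at most $4H\sqrt{d\iota/N}\,\|f\|_\infty$.

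Suppose $\|f\|_\infty=1$ and $\|z\|_{\Lambda_j}=1$. By (2), the $i$-th summand of $\langle z,y(f)\rangle$ is bounded in absolute value by
$$
c_i=\frac{H\kappa}N\sqrt{z^\top\Sigma(s_i)z},\qquad\text{and}\qquad\sum_ic_i^2\le\frac{H^2\kappa^2}N .
$$
Apply Hoeffding's inequality on the product of a net for $z$ and a net for $f$. Apply it also to $\hat\mu_j(f)$ on the net for $f$. Except with probability $2(25^d+5^d)e^{-\iota}$, every $f\in F_\pi$ satisfies
$$
\|y(f)-\mathbb Ey(f)\|_{\Lambda_j^{-1}}\le4H\kappa\sqrt{2\iota/N}\,\|f\|_\infty,\qquad|\hat\mu_j(f)-\mu^b(f)|\le2\sqrt{2\iota/N}\,\|f\|_\infty .
$$
By Cauchy–Schwarz, (10) and $W\ge1$, the left side of (7) is then at most
$$
13(d+1)HW\sqrt{\iota/N}\,\|f\|_\infty\le\zeta\|f\|_\infty .
$$

**Part 2.** The response $r_i+\gamma Hr_i'$ lies in $[0,H]$ and has conditional mean $\langle\phi(s_i,a_i),\theta^b\rangle$. The same argument, with a net for $z$ only, gives $W\|\hat\theta_j-\theta^b\|_{\Lambda_j}\le\zeta$, except with probability $2\cdot5^de^{-\iota}$.

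Summing over candidates and deployments, the total failure probability is at most $7\cdot25^dK|G|e^{-\iota}=\delta$. ∎

### B.4 Proof of Lemma 3.4

Both parts rest on one estimate. If $s\notin U_j$, then (2) and Lemma 3.1 give
$$
W^2<\kappa^2\operatorname{tr}\big(\Lambda_j^{-1}\Sigma(s)\big)\le2K\kappa^2\operatorname{tr}\big(M_j^{-1}\Sigma(s)\big).
$$
By Markov's inequality,
$$
\beta_i(\mathcal S\setminus U_j)\le\frac{2K\kappa^2}{W^2}\operatorname{tr}\big(M_j^{-1}\beta_i(\Sigma)\big).
$$
Applying Proposition 3.3 to $X\setminus U_j\subseteq Z$, and using the definition of $W$, we obtain
$$
\operatorname{tr}\big(M_j^{-1}\beta_i(\Sigma)\big)\le d\quad\Longrightarrow\quad\mu^{\bar\pi_i}(X\setminus U_j)\le\eta.\tag{11}
$$

**Part 1.** Fix $j\ge1$, and write
$$
\pi=\bar\pi_{j-1},\qquad Y=X\setminus U_{j-1},\qquad f=\mathbf 1_{X\setminus U_j}.
$$
The policy $\pi$ agrees with $\bar\pi$ outside $Y$, and with $b$ on $Y$. Since $\beta_{j-1}(\Sigma)\preceq M_j$, (11) gives $\mu^\pi(f)\le\eta$.

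Let $V=f+\pi R_\pi f$, so that $\rho(V)=H\mu^\pi(f)\le H\eta$. Put $V_{-1}=0$ and, for $l\ge0$,
$$
V_l(s)=\mathbb E^{\bar\pi}_s\sum_{t\ge0}\gamma^tf(s_t)\,\mathbf 1\{\text{at most }l\text{ of }s_0,\dots,s_{t-1}\text{ lie in }Y\}.
$$
We show by induction that $V_l\le\kappa^lV$. This is immediate for $l=-1$.

The function $R_\pi f=\gamma PV$ is non-negative, and it is linear in $\phi$ by Lemma 2.4. For $s\in Y$, the induction hypothesis and (2) therefore give
$$
\begin{aligned}
V_l(s)&=f(s)+\gamma PV_{l-1}(s,a_{\bar\theta}(s))\\
&\le f(s)+\kappa^{l-1}R_\pi f(s,a_{\bar\theta}(s))\\
&\le f(s)+\kappa^l(bR_\pi f)(s)\ \le\ \kappa^lV(s).
\end{aligned}
$$
Outside $Y$, we have $V_l=f+\gamma\pi PV_l$ and $V=f+\gamma\pi PV$, so
$$
V_l-\kappa^lV\le\gamma\pi P(V_l-\kappa^lV).
$$
Hence $\sup(V_l-\kappa^lV)_+\le\gamma\sup(V_l-\kappa^lV)_+$. This supremum is finite, so it is zero, which completes the induction.

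Now let $p_j=\mathbb E^{\bar\pi}[\gamma^{\tau_j}\mathbf 1\{\tau_j<jk\}]$, so that $p_0=0$. Split the trajectories with $\tau_j<jk$ into two classes.

- Those with $\tau_{j-1}<(j-1)k$ and $\tau_{j-1}\le\tau_j$ contribute at most $p_{j-1}$.
- On the others, every visit to $Y$ strictly before $\tau_j$ occurs at one of the $k-1$ times in $[(j-1)k,\,jk-2]$. They contribute at most $\rho(V_{k-1})\le\kappa^{k-1}H\eta$.

Thus $p_j\le p_{j-1}+\kappa^{k-1}H\eta$. Summing over $j$ gives $p_K\le K\kappa^{k-1}H\eta=\varepsilon/4$, which is the first claim.

**Part 2.** Suppose that $\operatorname{tr}(M_j^{-1}\beta_j(\Sigma))>d$ for every $1\le j\le K$. We have $M_{j+1}=M_j+\beta_j(\Sigma)$, and $\det(I+D)\ge1+\operatorname{tr}D$ for $D\succeq0$. Therefore
$$
(d+1)^K\lambda^d<\det M_{K+1}\le(\lambda+K+1)^d .
$$
Since $\lambda\ge1/N$, this contradicts the hypothesis on $K$.

So (11) applies with $i=j$ for some $j$. The time $\tau_j$ has the same law under $\bar\pi$ and $\bar\pi_j$, and hence
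$$
e_j\le\mathbb E^{\bar\pi_j}\sum_{t\ge0}\gamma^t\mathbf 1\{s_t\in X\setminus U_j\}=H\mu^{\bar\pi_j}(X\setminus U_j)\le H\eta\le\varepsilon/4.\qquad∎
$$
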